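# Smoothness and the effective order of a Markov chain

Claude

*Autonomous unpublished manuscript*

We consider estimating the expectation of a bounded function of $k+1$ consecutive observations of a stationary Markov chain on $[0,1]^d$. The transition density is positive and $\beta$-Hölder, and is otherwise unknown. We determine the smallest attainable asymptotic variance for every $\beta$ other than $d/4,d/6,\dots,d/(2k)$. It is the information bound of the model of Markov chains of order $m$, where $m$ is the integer part of $d/(2\beta)$, truncated to lie between $1$ and $k$. Thus the classical bound is the right one above $d/4$, the order rises by one at each listed value, and below $d/(2k)$ the empirical estimate is optimal. The lower bound holds in the local asymptotic minimax sense. It also holds pointwise, along a subsequence of sample sizes, outside a meagre set of chains. A sample splitting construction attains it.

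*Keywords:* efficient estimation; higher-order Markov chains; Hölder classes; information bound; local asymptotic normality; sample splitting.

## 1. Introduction

Suppose that $X_0,\dots,X_n$ are observed from a stationary Markov chain on $S=[0,1]^d$ with a positive, unknown transition density $p$. Given a bounded measurable function $g$ on $S^{k+1}$, $k\ge1$, we want to estimate
$$\theta(p)=E_p\,g(X_0,\dots,X_k).$$
Lagged product moments and probabilities of runs are of this form. The empirical estimate is $\mathbb A_ng$, where
$$\mathbb A_nw=\frac1{n-k+1}\sum_{j=0}^{n-k}w(X_j,\dots,X_{j+k}).$$

For $k=1$ this estimate is efficient (Greenwood and Wefelmeyer 1995). For larger $k$ it ignores the Markov property and is in general inefficient. Schick and Wefelmeyer (2002) found the information bound and constructed efficient estimates under additional assumptions. To improve on $\mathbb A_ng$ one subtracts a statistic $Z_n$ satisfying
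$$n^{1/2}(Z_n-\mathbb A_nh)\xrightarrow{P}0,\tag{1.1}$$
where $h$ is a centred function that depends on the unknown $p$.

Schick (2001) showed how to solve problems of the type (1.1) by splitting the sample. His method needs an estimate of $h$ that is consistent and has bias $o_P(n^{-1/2})$. This raises two questions. When can the bias condition be met? If it cannot, what is the best that can be done?

We answer both for Hölder classes, apart from finitely many exponents. Let $\sigma_m^2(p)$ be the information bound for $\theta$ at $p$ in the model of all Markov chains of order $m$. Then
$$\sigma_1^2\le\sigma_2^2\le\dots\le\sigma_k^2 .$$
The first term is the classical bound, and the last is the asymptotic variance of $\mathbb A_ng$. Suppose that $p$ is known to be positive and $\beta$-Hölder, and that $\beta\ne d/(2l)$ for $l=2,\dots,k$. Our main result, Theorem 5.1, says that the smallest attainable variance is $\sigma_m^2(p)$ with
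$$m=\min\{k,\ \max(1,\lfloor d/(2\beta)\rfloor)\}.\tag{1.2}$$
Here $\beta=0$ stands for continuity alone and gives $m=k$. For example, in dimension nine, knowing that a chain is of first order with a positive Lipschitz density is worth exactly as much, for these functionals, as knowing that it is of order four. The classical bound can be too small by an arbitrarily large factor.

The thresholds have a simple explanation. A function that oscillates at random on $N\gg n$ cubes cannot be learned from $n$ observations. One transition can write information into such a function, and the next can read it and pass it on. Smoothness limits the strength of each step to $N^{-\beta/d}$. A signal sent through $l$ transitions therefore has strength $N^{-l\beta/d}$, and it looks like dependence of order $l$. It can reach $n^{-1/2}$ when $\beta<d/(2l)$.

For independent observations, Ritov and Bickel (1990) showed that a finite information bound need not be attainable. The threshold $d/4$ is familiar from quadratic and bilinear functionals; see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins *et al.* (2009). Our use of random bumps comes from this work. There the rate deteriorates below the threshold, whereas here the rate stays $n^{-1/2}$ and the variance changes in steps. Related limits in the absence of smoothness appear in Robins and Ritov (1997), Shah and Peters (2020) and Balakrishnan *et al.* (2023).

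Our construction borrows from Newey and Robins (2018) the idea of fitting undersmoothed regressions on separate subsamples. For $k=2$ it is a Markov chain version of their method. Bias corrections of higher order are developed by Robins *et al.* (2008) and, for Markov decision processes, by Shi *et al.* (2021). We have not found the correspondence (1.2) between smoothness and order in the literature.

The bounds $\sigma_m^2$ are described in Section 2. Section 3 contains the construction. Section 4 shows that mixtures of first-order chains can imitate local alternatives of order $m$. The main result is proved in Section 5, and Section 6 gives an example in which every step is strict.

## 2. Information bounds of order $m$

For $\beta>0$ let $\|\cdot\|_\beta$ be the usual Hölder norm. It bounds the partial derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Let $\|\cdot\|_0$ be the supremum norm on continuous functions. We write $\mathcal P_\beta(B)$ for the set of transition densities with $\|p\|_\beta\le B$ and $p\ge1/B$, and put $\mathcal P_\beta=\bigcup_B\mathcal P_\beta(B)$. This is an open subset of a closed affine subspace of a Banach space, so Baire's theorem holds in it.

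Let $p\in\mathcal P_\beta(B)$. The stationary distribution $F$ has a density $f$ with $1/B\le f\le B$. We extend the chain to negative times, put $Mu(x)=\int p(x,y)u(y)\,dy$, and write $\|w\|$ for the $L_2$-norm of a function $w$ of the stationary chain. Constants $C$ depend only on $d,k,\beta,B$ and $\sup|g|$ unless stated otherwise.

Since $p\ge1/B$, the $j$-step transition law is within $(1-1/B)^j$ of $F$ in variational distance. Since $p(x,y)\ge B^{-2}f(y)$, the operator $M$ contracts centred functions in $L_2(F)$ by the factor $1-B^{-2}$. Covariances therefore decay geometrically. For functions $w,w'$ of at most $k+1$ consecutive observations, let $[w,w']$ be the sum of the covariances of $w$ with all time shifts of $w'$. Then
$$|[w,w']|\le C\|w\|\|w'\|,\qquad \operatorname{var}(\text{average of $\nu$ consecutive shifts of }w)\le C\|w\|^2/\nu.\tag{2.1}$$

Let $E_{[a,b]}$ denote conditional expectation given $X_a,\dots,X_b$, and write $g$ also for $g(X_0,\dots,X_k)$. For $1\le m\le k$ set
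$$g^{(m)}=\sum_{i=0}^{k-m}E_{[i,i+m]}g-\sum_{i=1}^{k-m}E_{[i,i+m-1]}g,\qquad \sigma_m^2(p)=[g^{(m)},g^{(m)}].\tag{2.2}$$
For $0\le i<j\le k$ with $j-i\ge2$ set
$$h_{ij}=g-E_{[i+1,k]}g-E_{[0,j-1]}g+E_{[i+1,j-1]}g.$$
Finally, let $\mathcal T_m$ be the space of square-integrable functions $s(X_0,\dots,X_m)$ with $E_{[0,m-1]}s=0$.

**Lemma 2.1.** *Let $1\le m\le k$. Then*
$$g-g^{(m)}=\sum_{j-i=m+1}h_{ij}-\sum_{j-i=m+2}h_{ij}.\tag{2.3}$$
*If $j-i>m$, then $h_{ij}$ is orthogonal to every square-integrable function of $m+1$ consecutive observations. Moreover,*
$$\sigma_m^2(p)=\sup_{0\ne s\in\mathcal T_m}[g,s]^2/\|s\|^2.\tag{2.4}$$
*The function $\sigma_m^2$ is continuous on $\mathcal P_0$. If $p_n\to p$ in $\mathcal P_0$, then, under $p_n$ and with $g^{(m)}$ computed at $p_n$, the law of $n^{1/2}(\mathbb A_ng^{(m)}-\theta(p_n))$ converges to $\mathcal N(0,\sigma_m^2(p))$.*

**Proof.** Identity (2.3) follows by cancelling terms. By the Markov property, $h_{ij}$ has conditional mean zero given $(X_t)_{t>i}$, and also given $(X_t)_{t<j}$. If $j-i>m$, any $m+1$ consecutive times lie in one of these two ranges. This gives the orthogonality.

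Shift each summand in (2.2) so that it becomes a function of $X_0,\dots,X_m$, and call the resulting sum $w$. This leaves $[\cdot,\cdot]$ unchanged and alters $\mathbb A_n g^{(m)}$ by $O(1/n)$. Following Gordin (1969), put
$$\psi=\sum_{j\ge0}(E_{[0,m]}-E_{[0,m-1]})\,w(X_j,\dots,X_{j+m}).$$
The series converges uniformly and geometrically. Hence $\psi$ is a bounded element of $\mathcal T_m$ that depends continuously on $p$. Also, $w-\theta-\psi$ is the difference between a bounded function of $X_0,\dots,X_{m-1}$ and its shift.

The shifts of an element of $\mathcal T_m$ are martingale differences. Thus $\sigma_m^2=\|\psi\|^2$, and
$$[g,s]=[g^{(m)},s]=E\psi s,\qquad s\in\mathcal T_m.$$
This proves (2.4) and the continuity. The last assertion follows from (2.1) and the martingale central limit theorem. $\square$

**Remark.** The space $\mathcal T_m$ is the tangent space of the model of chains of order $m$, and $[g,s]$ is the derivative of $\theta$ in the direction $s$. So (2.4) is the information bound of that model. The orthogonality in the lemma also gives
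$$\sigma_l^2-\sigma_{l-1}^2=[g^{(l)}-g^{(l-1)},\,g^{(l)}-g^{(l-1)}],\qquad 2\le l\le k.\tag{2.5}$$

## 3. Sample splitting with repeated regressions

In this section we solve (1.1) for $h=h_{ij}$ when $\beta>d/(2l)$, where $l=j-i$. We first estimate $h_{ij}$ from independent copies of the chain, and then replace the copies by parts of the sample. We may assume that $0<\beta\le d$.

Put
$$\eta=1/\log n,\qquad J=\lceil\log^3n\rceil,\qquad \nu=\lfloor n/(4kJ)\rfloor,$$
and let $N$ be the largest $d$th power not exceeding $n\exp(-\sqrt{\log n})$. Set
$$a_n=N^{-\beta/d},\qquad \varepsilon_n^2=a_n^2+JN/\nu.$$
Then $\varepsilon_n$ tends to zero faster than every negative power of $\log n$.

Cut $S$ into $N$ congruent cubes. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $d$ on each cube. Write $(\cdot,\cdot)$ for the Lebesgue inner product and $\Pi$ for the corresponding projection onto $\mathcal V$. Its kernel $K$ satisfies $\int K(x,y)^2dy\le CN$.

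A *block* is a copy of $\nu+k$ consecutive observations. Let $R$ be a square-integrable function of $X_1,\dots,X_t$, $t\le k$. Given $J$ independent blocks $(X_{b,0},X_{b,1},\dots)$, $b=1,\dots,J$, define $\hat\mu_0=0$ and
$$\hat\mu_b(x)=\hat\mu_{b-1}(x)+\frac\eta\nu\sum_{j=0}^{\nu-1}K(x,X_{b,j})\{R(X_{b,j+1},\dots,X_{b,j+t})-\hat\mu_{b-1}(X_{b,j})\}.$$
We call $\hat\mu=\hat\mu_J$ the *regression of $R$ on $X_0$*. Using a new block at each step keeps the mean of $\hat\mu$ explicit.

**Lemma 3.1.** *Let $p\in\mathcal P_\beta(B)$ and $\rho(x)=E(R\mid X_1=x)$. For large $n$ there is a non-random linear operator $D$, not depending on $R$, such that*
$$M\rho-\hat\mu=D\rho-\zeta,\qquad \sup_x|D\rho(x)|\le Ca_n\|\rho\|,$$
*where $\zeta$ satisfies*
$$E(\lambda,\zeta)^2\le C(J/\nu)\|R\|^2\|\lambda\|^2,\qquad \lambda\in L_2(F).\tag{3.1}$$
*Moreover,*
$$\sup_xE\{M\rho(x)-\hat\mu(x)\}^2\le C\varepsilon_n^2\|R\|^2.\tag{3.2}$$
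*The same holds with the direction of time reversed.*

**Proof.** Put $r=M\rho$. Then $\|r\|_\beta\le C\|\rho\|$. Let $\Pi_F$ be the projection onto $\mathcal V$ in $L_2(F)$. Define $G$ on $\mathcal V$ by $G\mu=\Pi(f\mu)$. This operator is self-adjoint with spectrum in $[1/B,B]$, and $G\Pi_Fr=\Pi(fr)$. The recursion reads
$$\hat\mu_b=\hat\mu_{b-1}+\eta G(\Pi_Fr-\hat\mu_{b-1})+e_b,$$
where the $e_b$ are martingale differences with values in $\mathcal V$. Hence
$$E\hat\mu_b=\Pi_Fr-(I-\eta G)^b\Pi_Fr,\qquad \zeta_b:=\hat\mu_b-E\hat\mu_b=\sum_{c\le b}(I-\eta G)^{b-c}e_c.$$

Both $\Pi_F$ and $G$ act on each cube separately. For polynomials of degree at most $d$ on a cube, the supremum norm and the normalized $L_2$-norm are equivalent. So in the supremum norm $\Pi_F$ is bounded by $C$, and $(I-\eta G)^b$ by $C(1-\eta/B)^b$. By Taylor's formula, $r$ is uniformly within $Ca_n\|r\|_\beta$ of $\mathcal V$. Since $(1-\eta/B)^J\le a_n$ for large $n$, the operator $D\rho=r-E\hat\mu_J$ has the stated bound. Also $\sup|E\hat\mu_b|\le C\|R\|$ for all $b$.

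Let $v_b=\sup_xE\hat\mu_b(x)^2$. For $\lambda'\in\mathcal V$, the variable $(\lambda',e_c)$ is $\eta$ times a centred average of shifts of $\lambda'(X_0)\{R-\hat\mu_{c-1}(X_0)\}$. Apply (2.1) conditionally on the earlier blocks, with $\lambda'=(I-\eta G)^{b-c}\Pi\lambda$. Since $E(R^2\mid X_0)\le B^2\|R\|^2$, we obtain
$$E(\lambda,\zeta_b)^2\le C(J/\nu)\|\lambda\|^2\Big(\|R\|^2+\max_{c<b}v_c\Big).$$
The choice $\lambda=K(x,\cdot)$ gives
$$v_b\le C\|R\|^2+C(JN/\nu)\Big(\|R\|^2+\max_{c<b}v_c\Big).$$
As $JN/\nu\to0$, it follows that $\max_bv_b\le C\|R\|^2$. This proves (3.1) for $\zeta=\zeta_J$. Taking $\lambda=K(x,\cdot)$ in (3.1) yields (3.2).

The reversed chain has transition density $f(y)p(y,x)/f(x)$. This is bounded, and its $\beta$-Hölder norm in $x$ is bounded uniformly in $y$. The same proof therefore applies to it. $\square$

Suppose for the moment that $g=\prod_{t=0}^ku_t(X_t)$ with $|u_t|\le1$. Put $U=\prod_{t\le i}u_t(X_t)$ and $V=\prod_{t\ge j}u_t(X_t)$. By the Markov property,
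$$h_{ij}=\{U-E(U\mid X_{i+1})\}\prod_{t=i+1}^{j-1}u_t(X_t)\,\{V-E(V\mid X_{j-1})\}.$$
We estimate this with $l$ regressions, each based on its own $J$ blocks. Start with $R_j=V$. For $t=j-1,\dots,i+1$, let $\hat\mu^t$ be the regression of $R_{t+1}$ on $X_t$, and put
$$R_t=u_t(X_t)\{R_{t+1}-\hat\mu^t(X_t)\}.$$
Let $\hat\mu^*$ be the time-reversed regression of $U$ on $X_{i+1}$, and set
$$\hat h=\{U-\hat\mu^*(X_{i+1})\}R_{i+1}.$$

The regressions $\hat\mu^t$ with $t<j-1$ converge to zero. They are included because each one reduces the bias by a further factor $a_n$.

In what follows, $\|\hat h\|$ and $\int\hat h\,dP$ refer to a new stationary chain with the blocks held fixed, and $E$ averages over the blocks.

**Lemma 3.2.** *For large $n$, uniformly over $\mathcal P_\beta(B)$ and over such products,*
$$E\|\hat h-h_{ij}\|^2\le C\varepsilon_n^2,\qquad E\Big(\int\hat h\,dP\Big)^2\le Ca_n^{2l}+C\varepsilon_n^2J/\nu.$$

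**Proof.** Let $\rho_t(x)$ be the conditional mean of $R_t$ given $X_t=x$, with the blocks fixed. Apply Lemma 3.1 conditionally on the blocks already used. By induction $E\|R_t\|^2\le C$, and for $i<t<j$,
$$\rho_t=u_t(M\rho_{t+1}-\hat\mu^t)=u_t(D\rho_{t+1}-\zeta^t),\qquad E\|\rho_t\|^2\le C\varepsilon_n^2.\tag{3.3}$$
Likewise, $e(x)=E(U\mid X_{i+1}=x)-\hat\mu^*(x)$ has the form $\bar e-\zeta^*$. Here $\bar e$ is non-random, $\sup|\bar e|\le Ca_n$, and $\sup_xEe(x)^2\le C\varepsilon_n^2$. The function $e$ is independent of $R_{i+1}$.

By (3.2), $\hat\mu^{j-1}$ estimates $E(V\mid X_{j-1})$ with mean square error at most $C\varepsilon_n^2$. By (3.2) and (3.3), $E\|\hat\mu^t\|^2\le C\varepsilon_n^2$ for $t<j-1$. Finally,
$$E\|e(X_{i+1})R_{i+1}\|^2\le\sup_xEe(x)^2\;E\|R_{i+1}\|^2\le C\varepsilon_n^2.$$
These three bounds prove the first inequality.

Iterating (3.3) gives $\rho_{i+1}=\bar\rho+\tilde\rho$, where
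$$\bar\rho=(u_{i+1}D)\cdots(u_{j-1}D)\rho_j$$
is non-random and $\|\bar\rho\|\le Ca_n^{l-1}$. The remainder $\tilde\rho$ is a sum of bounded non-random operators applied to the $\zeta^t$. Hence $E(\lambda,\tilde\rho)^2\le C(J/\nu)\|\lambda\|^2$ by (3.1). The Markov property gives
$$\int\hat h\,dP=(fe,\rho_{i+1})=(f\bar e,\bar\rho)-(f\bar\rho,\zeta^*)+(fe,\tilde\rho).$$
The first term is $O(a_n^l)$. The second has mean square at most $C(J/\nu)a_n^{2(l-1)}$. Conditioning on $e$ bounds the mean square of the third by $C(J/\nu)\varepsilon_n^2$. $\square$

**Theorem 3.3.** *Let $g$ be bounded and measurable, and let $0\le i<j\le k$ with $l=j-i\ge2$. There is a statistic $Z_{n,ij}$, not depending on $\beta$ or $B$, with the following property. For every $\beta>d/(2l)$ and every $B$, it satisfies (1.1) with $h=h_{ij}$, uniformly over $\mathcal P_\beta(B)$.*

**Proof.** Cut each coordinate axis into $\lceil\log n\rceil$ equal parts, and let $\tilde g$ be the average of $g$ over the resulting boxes. Then $\tilde g\to g$ in $L_2$ of Lebesgue measure. Moreover, $\tilde g$ is a combination, with bounded coefficients, of $Q=\lceil\log n\rceil^{d(k+1)}$ products of indicators.

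Let $\hat h$ be the same combination of the estimates in Lemma 3.2, all computed from one set of $kJ$ blocks. The map $g\mapsto h_{ij}$ is linear and bounded in $L_2$. Therefore
$$E\|\hat h-h_{ij}\|^2\le CQ^2\varepsilon_n^2+C\|\tilde g-g\|^2\to0$$
and
$$nE\Big(\int\hat h\,dP\Big)^2\le CQ^2\big(nN^{-2l\beta/d}+J^2\varepsilon_n^2\big)\to0.$$
The last step uses $N=n^{1-o(1)}$ and $2l\beta>d$. These are the consistency and bias conditions of Schick (2001).

Now take the $kJ$ blocks from the last third of the sample, separated by gaps of length $\lceil\log^2n\rceil$, and call the resulting function $\hat h_1$. Obtain $\hat h_2$ in the same way from the first third. Put
$$Z_{n,ij}=\frac1{n-k+1}\Big\{\sum_{0\le t\le n/2}\hat h_1(X_t,\dots,X_{t+k})+\sum_{n/2<t\le n-k}\hat h_2(X_t,\dots,X_{t+k})\Big\}.$$

Consider either sum. As in the proof of Lemma 2.1 of Schick (2001), making its blocks independent of each other and of its evaluation points changes their joint law by at most $kJ(1-1/B)^{\log^2n}$ in variational distance. This tends to zero. Under independence, and given the blocks, the sum of the shifts of $\hat h-h_{ij}$ has mean at most $n|\int\hat h\,dP|$ in absolute value. Its variance is at most $Cn\|\hat h-h_{ij}\|^2$ by (2.1). So it is $o_P(n^{1/2})$, uniformly over $\mathcal P_\beta(B)$. $\square$

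Define
$$T_n^{(m)}=\mathbb A_ng-\sum_{j-i=m+1}Z_{n,ij}+\sum_{j-i=m+2}Z_{n,ij}.$$
By (2.3) and Theorem 3.3, if $m=k$ or $\beta>d/(2(m+1))$, then
$$T_n^{(m)}=\mathbb A_ng^{(m)}+o_P(n^{-1/2})\quad\text{uniformly over }\mathcal P_\beta(B).\tag{3.4}$$

## 4. A local asymptotic normality result

Fix $p\in\mathcal P_\beta(B)$ and $1\le m\le k$, and assume throughout this section that
$$m=1\quad\text{or}\quad 2m\beta<d.\tag{4.1}$$
Let $\mathcal T_m^0$ consist of the functions
$$s(x_0,\dots,x_m)=\frac{\sum_{v=1}^Va_{v,0}(x_0)\cdots a_{v,m-1}(x_{m-1})\,b_v(x_m)}{p(x_0,x_1)\cdots p(x_{m-1},x_m)},$$
where $V$ is finite, the $a_{v,r}$ and $b_v$ are real polynomials, and $\int b_v(y)\,dy=0$. Multiplication by the denominator maps $\mathcal T_m$ isomorphically onto the square-integrable functions whose integral in $x_m$ vanishes. Hence $\mathcal T_m^0$ is dense in $\mathcal T_m$.

Fix $s\in\mathcal T_m^0$ with $I=\|s\|^2>0$, and fix $A\ge1$. Constants may now also depend on $p$, $s$ and $A$. Choose $\gamma>0$, with $2m\beta(1+\gamma)<d$ if $m\ge2$. Cut $S$ into $N\sim n^{1+\gamma}$ congruent cubes, called cells.

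Let $\varphi$ be a smooth function on $S$ with $|\varphi|\le1$ that vanishes near the boundary of every cell and integrates to zero over it. We require that $|\varphi|=1$ outside a set of measure $O(1/\log n)$, and that the derivatives of order $j$ are $O((N^{1/d}\log n)^j)$. Such a function is obtained by smoothing one that equals $+1$ and $-1$ on two symmetric boxes inside each cell.

Let $\omega_{v,r,c}$ be independent uniform angles, indexed by $v\le V$, by $1\le r<m$ and by the cells $c$. For $|t|\le A$ define $\alpha\in[0,\pi]$ and $\delta>0$ by
$$t=A\cos\alpha,\qquad \delta^m=A/(2\sqrt n).$$
With $c(x)$ the cell containing $x$, put
$$\xi_{v,0}=1,\qquad \xi_{v,r}(x)=e^{\mathrm i\omega_{v,r,c(x)}}\varphi(x)\quad(1\le r<m),\qquad \xi_{v,m}=e^{\mathrm i\alpha}b_v,$$
and
$$q_{n,t}=p+\delta H,\qquad H(x,y)=2\operatorname{Re}\sum_{v=1}^V\sum_{r=1}^ma_{v,r-1}(x)\,\overline{\xi_{v,r-1}(x)}\,\xi_{v,r}(y).\tag{4.2}$$

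The function $H$ is bounded and integrates to zero in $y$. Also $\|\delta H\|_\beta=O(\delta(N^{1/d}\log n)^\beta)$ if $m\ge2$, and $\|\delta H\|_\beta=O(\delta)$ if $m=1$. Thus, for large $n$, $q_{n,t}$ is a transition density in $\mathcal P_\beta(2B)$, and
$$\sup_{t,\omega}\|q_{n,t}-p\|_\beta\to0.\tag{4.3}$$

**Remark.** Many pairs of observations can share a cell, and such pairs can reveal the amplitude of $H$. For this reason $t$ enters through a phase, while the amplitude is held fixed.

Let $Q_{n,t}$ be the law of $X_0,\dots,X_n$ when $\omega$ is drawn first, $X_0$ has law $F$, and the chain moves according to $q_{n,t}$. The stationary law of $q_{n,t}$ is within $O(\delta)$ of $F$ in variational distance, because $p$ contracts this distance by the factor $1-1/B$. The choice of initial law therefore has a negligible effect.

For points $x_0,\dots,x_j$ and complex $z$ put
$$L_j^t(z)=E_\omega\prod_{i=1}^j(1+zW_i),\qquad W_i=H(x_{i-1},x_i)/p(x_{i-1},x_i).$$
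Then $L_j^t(\delta)$ is the density of $(X_0,\dots,X_j)$ under $Q_{n,t}$ with respect to its law under $p$.

We control these polynomials with the following standard estimate. The inductive method of proof goes back to Dobrushin (1996); see also Scott and Sokal (2005).

**Lemma 4.1.** *Let $W_1,\dots,W_j$ be random variables bounded by $b$. Suppose there is a graph on $\{1,\dots,j\}$, with degrees at most $\Delta\ge1$, such that disjoint families not joined by an edge are independent. Put $L(\mathcal I)=E\prod_{i\in\mathcal I}(1+zW_i)$. If $|z|\le(3b\Delta^22^{\Delta+1})^{-1}$, then $L(\mathcal I)\ne0$ for all $\mathcal I$, and*
$$|L(\mathcal I\cup\{i\})/L(\mathcal I)-1|\le1/2,\qquad i\notin\mathcal I.$$

**Proof.** We use induction on the size of $\mathcal I$. Expand the product, and group the terms containing $W_i$ by the connected component $\Gamma$ of $i$. With $\bar\Gamma$ the union of $\Gamma$ and its neighbours,
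$$L(\mathcal I\cup\{i\})-L(\mathcal I)=\sum_\Gamma z^{|\Gamma|}E\Big(\prod_{i'\in\Gamma}W_{i'}\Big)L(\mathcal I\setminus\bar\Gamma).$$
By the induction hypothesis, $L(\mathcal I)\neq0$ and $|L(\mathcal I\setminus\bar\Gamma)|\le2^{(\Delta+1)|\Gamma|}|L(\mathcal I)|$. At most $\Delta^{2u}$ connected sets of size $u$ contain $i$. The right-hand side is therefore at most $|L(\mathcal I)|\sum_{u\ge1}3^{-u}=|L(\mathcal I)|/2$ in modulus. $\square$

Fix an integer $K>1/\gamma$, and set
$$U_j^t=\frac{L_j^t(\delta)\,L_{j-1}^0(\delta)}{L_{j-1}^t(\delta)\,L_j^0(\delta)}-1,\qquad \tilde s_j=s(x_{j-m},\dots,x_j)\prod_{r=1}^{m-1}\varphi^2(x_{j-r}).$$

**Lemma 4.2.** *The following hold uniformly in $j$, $t$ and the points.*

(a) *If no cell contains more than $K+1$ of $x_0,\dots,x_j$, then $U_j^t=O(n^{-1/2})$.*

(b) *Suppose, in addition, that $j\ge m$ and that each of $x_{j-m+1},\dots,x_j$ is the only one of $x_0,\dots,x_j$ in its cell. Then $U_j^t=tn^{-1/2}\tilde s_j+O(\delta n^{-1/2})$.*

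(c) *If $x_0,\dots,x_j$ lie in different cells and $j\le n^{1/3}$, then*
$$L_j^t(\delta)=1+tn^{-1/2}\sum_{i=m}^j\tilde s_i+O(j^2/n).$$

**Proof.** By (4.2), each $W_i$ is a sum of terms of types $(v,r,+)$ and $(v,r,-)$, where the minus sign denotes the complex conjugate. Expand $L_j^t(z)$ into monomials accordingly. For a given monomial, let $\kappa_{v,r}$ be the number of its factors of type $(v,r,+)$ minus the number of type $(v,r,-)$.

The total degree of the monomial in the variables $e^{\mathrm i\omega_{v,r,c}}$, over all cells $c$, is $\kappa_{v,r}-\kappa_{v,r+1}$. So its mean vanishes unless $\kappa_{v,1}=\dots=\kappa_{v,m}$ for every $v$. It depends on $\alpha$ only through $\exp(\mathrm i\alpha\sum_v\kappa_{v,m})$. A monomial with non-zero mean that depends on $\alpha$ therefore has at least $m$ factors.

If it has exactly $m$, these have types $(v,1,\pm),\dots,(v,m,\pm)$ with a common $v$ and a common sign. Their indices $j_1,\dots,j_m$ are distinct and satisfy
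$$c(x_{j_r})=c(x_{j_{r+1}-1}),\qquad 1\le r<m.\tag{4.4}$$
The mean is then $e^{\pm\mathrm i\alpha}$ times a real number that does not depend on the sign. Let $\lambda_j$ be the sum of these real numbers over $v$ and over all such indices not exceeding $j$. Since $t=0$ corresponds to $\alpha=\pi/2$, as $z\to0$ we have
$$L_j^t(z)-L_j^0(z)=2\lambda_jz^m\cos\alpha+O(z^{m+1}).$$
All the polynomials equal one at $z=0$. Consequently
$$\Phi(z):=\frac{L_j^t(z)L_{j-1}^0(z)}{L_{j-1}^t(z)L_j^0(z)}-1=2(\lambda_j-\lambda_{j-1})z^m\cos\alpha+O(z^{m+1}).$$

Join two indices if the corresponding transitions involve a common cell. Under the assumption in (a), Lemma 4.1 applies with $\Delta=4(K+1)$. Hence $\Phi$ is analytic and bounded by $4$ on a disc whose radius does not depend on $n$, $j$, $t$ or the points. Cauchy's estimates give
$$\Phi(\delta)=O(\delta^m),\qquad \Phi(\delta)=2(\lambda_j-\lambda_{j-1})\delta^m\cos\alpha+O(\delta^{m+1}).$$
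Since $\delta^m=O(n^{-1/2})$, this proves (a).

The difference $\lambda_j-\lambda_{j-1}$ collects the choices in which some $j_r$ equals $j$. Under the assumption in (b), condition (4.4) forces $j_m=j$, and then $j_r=j-m+r$ for all $r$. So $\lambda_j-\lambda_{j-1}=\tilde s_j$. As $2\delta^m\cos\alpha=tn^{-1/2}$, this proves (b).

If all cells are different, an angle attached to the cell of $x_i$ can cancel only between the factors with indices $i$ and $i+1$. A monomial with non-zero mean then consists of disjoint runs of $m$ consecutive factors, each run having types $(v,1,\pm),\dots,(v,m,\pm)$ in this order. After summing over $v$ and the sign, a run ending at $i$ contributes $tn^{-1/2}\tilde s_i$. The terms with two or more runs total at most $\sum_{u\ge2}(Cjn^{-1/2})^u$. This proves (c). $\square$

**Theorem 4.3.** *Suppose that (4.1) holds. There are statistics $\Lambda_n$, converging in law to $\mathcal N(0,I)$ under $Q_{n,0}$, such that for every $|t|\le A$,*
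$$\log\frac{dQ_{n,t}}{dQ_{n,0}}=t\Lambda_n-\frac{t^2I}2+o_{Q_{n,0}}(1).\tag{4.5}$$
*Moreover, uniformly in $|t|\le A$,*
$$E_\omega\big|n^{1/2}\{\theta(q_{n,t})-\theta(p)\}-t[g,s]\big|\to0.\tag{4.6}$$

**Proof.** Under $Q_{n,t}$ the conditional density of each observation given the earlier ones is at most $2B$. The probability that some cell contains more than $K$ observations is therefore $O(n^{K+1}N^{-K})=o(1)$. The probability that a given observation shares its cell with another is $O(n/N)=o(1)$.

Evaluate $U_j^t$ at the observations. Redefine it as zero if some cell contains more than $K$ of $X_0,\dots,X_{j-1}$. Before this redefinition, $1+U_j^t$ is the ratio of the conditional densities of $X_j$ under $Q_{n,t}$ and $Q_{n,0}$. So the $U_j^t$ are martingale differences under $Q_{n,0}$. By Lemma 4.2(a) they are uniformly $O(n^{-1/2})$. With probability tending to one, the left-hand side of (4.5) equals $\sum_j\log(1+U_j^t)$.

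Put $s_j=s(X_{j-m},\dots,X_j)$ for $j\ge m$, and $s_j=0$ otherwise. For $j\ge m$, the conditions of Lemma 4.2(b) hold, and $\tilde s_j=s_j$, outside an event whose probability tends to zero uniformly in $j$. Hence, under $Q_{n,0}$,
$$\sum_{j=1}^nE\big(U_j^t-tn^{-1/2}s_j\big)^2\to0.\tag{4.7}$$
Applying (2.1) conditionally on $\omega$, and using (4.3), shows that $n^{-1}\sum s_j^2\to I$ in probability. Thus $\sum_j(U_j^t)^2\to t^2I$ in probability.

Let $\Lambda_n=\sum_jU_j^1$. This is asymptotically $\mathcal N(0,I)$ by the martingale central limit theorem (McLeish 1974). By (4.7), the martingale $\sum_j(U_j^t-tU_j^1)$ tends to zero in mean square. Expanding the logarithm gives (4.5).

For (4.6), let $\tau=\lceil\log^2n\rceil$ and $g_\tau=g(X_{\tau-k},\dots,X_\tau)$. Let $\theta_\tau(\omega)$ be the mean of $g_\tau$ when $X_0$ has law $F$ and the transition density is $q_{n,t}$. Geometric ergodicity gives $\theta(q_{n,t})=\theta_\tau(\omega)+o(n^{-1/2})$, uniformly in $t$ and $\omega$.

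Changing the angles attached to one cell alters the joint density of $X_0,\dots,X_\tau$ only at paths that visit this cell. It therefore changes $\theta_\tau$ by $O(\tau/N)$. By the inequality of Efron and Stein (1981), the variance of $\theta_\tau(\omega)$ is $O(\tau^2/N)=o(1/n)$.

It remains to find its mean, which is $E_p\{g_\tau L_\tau^t(\delta)\}$. Under both $p$ and $Q_{n,t}$, two of $X_0,\dots,X_\tau$ share a cell with probability $O(\tau^2/N)$. Lemma 4.2(c) now gives
$$E_\omega\theta_\tau=\theta(p)+tn^{-1/2}\sum_{j=m}^\tau E_p(g_\tau\tilde s_j)+o(n^{-1/2}).$$
Under $p$ the $\tilde s_j$ are martingale differences, and $\|\tilde s_m-s\|\to0$. By (2.1) and the geometric decay of covariances, the sum tends to $[g,s]$. $\square$

## 5. The attainable bound

Let $\ell$ be a bounded, continuous, even function that is non-decreasing on $[0,\infty)$, and let $Y$ be standard normal. For a sequence of estimates $T=(T_n)$ put
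$$\mathcal R_n(T,p)=E_p\,\ell\big(n^{1/2}(T_n-\theta(p))\big),\qquad r_m(p)=E\,\ell(\sigma_m(p)Y).$$

**Theorem 5.1.** *Let $g$ be a bounded measurable function on $S^{k+1}$. Let $\beta\ge0$ differ from $d/(2l)$ for $l=2,\dots,k$, and let $m$ be given by (1.2).*

(a) *For every $T$, every $p\in\mathcal P_\beta$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{q\in\mathcal P_\beta,\ \|q-p\|_\beta\le\varepsilon}\mathcal R_n(T,q)\ge r_m(p).$$

(b) *For every $T$, the set of $p\in\mathcal P_\beta$ with $\limsup_n\mathcal R_n(T,p)<r_m(p)$ is meagre.*

(c) *The estimate $T^{(m)}$ of Section 3 attains these bounds. For every $p\in\mathcal P_\beta$ and every sequence $q_n\to p$ in $\mathcal P_\beta$,*
$$\mathcal R_n(T^{(m)},q_n)\to r_m(p).$$

**Proof.** The assumption on $\beta$ implies (4.1). It also implies that $m=k$ or $\beta>d/(2(m+1))$. So (c) follows from (3.4) and Lemma 2.1.

For (a), take a non-zero $s\in\mathcal T_m^0$ and $A\ge1$. By (4.3), for large $n$ the supremum is at least $\sup_{|t|\le A}E_\omega\mathcal R_n(T,q_{n,t})$. The loss is bounded and uniformly continuous. By (4.6) and the negligible effect of the initial law, this last quantity differs by $o(1)$ from
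$$\sup_{|t|\le A}\int\ell\big(n^{1/2}(T_n-\theta(p))-t[g,s]\big)\,dQ_{n,t}.$$

By (4.5), the experiments $(Q_{n,t})$ converge to that of one observation from $\mathcal N(t,1/I)$, $|t|\le A$. The asymptotic minimax theorem (Le Cam 1972) bounds the limit inferior of the last display from below by the minimax risk for estimating $t[g,s]$ in the limit experiment. As $A\to\infty$, this risk tends to $E\ell([g,s]I^{-1/2}Y)$; see van der Vaart (1998, Chapter 8). Now take the supremum over $s$, using (2.4) and the density of $\mathcal T_m^0$.

For (b), note that $r_m$ and each $\mathcal R_n(T,\cdot)$ are continuous on $\mathcal P_\beta$. Hence
$$\mathcal U_j=\{p:\ \mathcal R_n(T,p)>r_m(p)-1/j\ \text{ for some }n\ge j\}$$
is open. It is dense by (a) and the continuity of $r_m$. On $\bigcap_j\mathcal U_j$ we have $\limsup_n\mathcal R_n(T,p)\ge r_m(p)$. $\square$

Part (b) imposes no regularity on $T$. In particular, no estimate has a centred normal limit with variance less than $\sigma_m^2$ throughout a non-empty open set of chains. This also settles problem (1.1) for $h_{0k}$ on both sides of its threshold.

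**Corollary 5.2.** *Let $k\ge2$ and $h=h_{0k}$. If $\beta>d/(2k)$, there is a statistic $Z_n$ that satisfies (1.1) at every $p\in\mathcal P_\beta$. If $\beta<d/(2k)$, then for every statistic $Z_n$ the set of $p\in\mathcal P_\beta$ at which $\|h\|>0$ and (1.1) holds is meagre.*

**Proof.** The first claim is Theorem 3.3. For the second, $h=g-g^{(k-1)}$ belongs to $\mathcal T_k$, so (2.5) gives $\sigma_k^2-\sigma_{k-1}^2=\|h\|^2$. Wherever (1.1) holds, $\mathbb A_ng-Z_n$ is asymptotically normal with variance $\sigma_{k-1}^2$. Apply Theorem 5.1(b) with $m=k$ and $\ell(x)=\min(x^2,1)$. $\square$

**Remark.** At an excluded exponent $\beta=d/(2l)$, the proofs give (a) and (b) with $m=l-1$, and (c) with $m=l$. We do not determine the exact bound there. The estimate $T^{(m)}$ depends on $\beta$ only through $m$. Its tuning constants were chosen for the proof, and we make no claim about moderate sample sizes.

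## 6. Estimating a lagged product moment

We show that all the steps in Theorem 5.1 can occur for one functional. Let $u(x)=\sqrt2\cos(2\pi x_1)$ and $g=u(X_0)u(X_k)$ with $k\ge2$. Consider the transition density
$$p(x,y)=1+\rho\,u(x)u(y),\qquad 0<|\rho|<1/2.$$
It belongs to every $\mathcal P_\beta$. The chain is reversible with uniform stationary law, and $Mu=\rho u$. Hence
$$E_{[i,j]}g=\rho^{k-(j-i)}u(X_i)u(X_j).$$

For $2\le l\le k$ it follows from (2.2) that $g^{(l)}-g^{(l-1)}$ is $\rho^{k-l}$ times the sum of $k-l+1$ shifts of
$$w_l=\{u(X_0)-\rho u(X_1)\}\{u(X_l)-\rho u(X_{l-1})\}.$$
This function belongs to $\mathcal T_l$. The conditional variance of $u(X_1)$ given $X_0=x$ is $v(x)=1-\rho^2u^2(x)\ge1/2$. By (2.5) and reversibility,
$$\sigma_l^2-\sigma_{l-1}^2=(k-l+1)^2\rho^{2(k-l)}\,E\{v(X_1)v(X_{l-1})\}>0.$$
Thus $\sigma_1^2<\sigma_2^2<\dots<\sigma_k^2$ at $p$ and, by continuity, on a neighbourhood of $p$. Together with the case $m=1$ of (2.2), the formula gives
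$$\sigma_m^2\sim(k-m+1)^2\rho^{2(k-m)}\quad\text{as }\rho\to0,\qquad 1\le m\le k.$$

So each threshold $d/4,d/6,\dots,d/(2k)$ multiplies the best attainable variance by a factor of order $\rho^{-2}$. Below $d/(2k)$ that variance is close to one for small $\rho$, although the classical information bound is only about $k^2\rho^{2(k-1)}$.
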